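# The Price of Hindsight in Data Selection for Autoregressive Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal design suggests fine-tuning a language model on the sentences with the most Fisher information. In an autoregressive model, the information of a sentence depends on its own labels, so selecting by it biases the fit. We show that choosing better sentences cannot cure this: in a $d$-dimensional softmax model, every accurate subset may need $2^{\Omega(d)}$ sentences. We then show that masking prefixes cures it for every selection method. Given any $n$ out of $N$ sentences, chosen in any way, we efficiently find at most $n(\log(N/n)+4)$ sentence suffixes that carry a $1-\varepsilon$ fraction of their information in every direction. Maximum likelihood on these suffixes obeys the error bound of a design fixed in advance, up to logarithmic factors. The factor $\log(N/n)$ is optimal, including its leading constant. The main step is a covering algorithm whose output depends on hindsight through only $\tilde O(d)$ bits, however large $n$ is.

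## 1. Introduction

The cost of *supervised fine-tuning (SFT)* grows with the number of training sentences, which makes it attractive to train on a small informative subset. Deb et al. (2025) cast this choice as an *optimal design* problem. Their method, FisherSFT, greedily maximizes the log determinant of a $d\times d$ matrix of token embeddings. They state a prediction error of $\tilde O(dL/\sqrt n)$ for $n$ sentences and a vocabulary of size $L$.

Optimal design relies on features that are chosen before the labels are drawn. Next-token prediction lacks this separation, because each label enters the embeddings of all later tokens. A rule that favors informative sentences therefore favors some labels over others. For example, it prefers long sentences, and the model then learns to stop too rarely. We ask whether the information that such a rule finds can be turned into accuracy at all.

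The two standard remedies fall short. A union bound over all subsets adds about $n\log(N/n)$ to the squared confidence radius, which cancels the gain from increasing $n$. Sampling tokens online (Cohen et al., 2016) avoids the bias, but it controls the number of tokens, whereas SFT pays for every sentence that it touches. We discuss prior work in Appendix A.

Our approach is to decide where the loss starts in each selected sentence. Earlier tokens serve only as context, as a prompt does in ordinary SFT. The learner is unchanged and uses no weights. Our results are as follows.

**(1)** Any selection can be repaired (Section 3). For every corpus and every set of $n$ sentences, we find at most $n(\log(N/n)+4)$ suffixes whose information matrix nearly dominates that of the set. Given $\tilde O(d)$ bits of advice, the mask is computed without looking ahead.

**(2)** Training on these suffixes attains the confidence ellipsoid that the original set promised, up to logarithmic factors (Section 4). In particular, the rate $\tilde O(dL/\sqrt n)$ holds for autoregressive data. The result extends to linearized fine-tuning of a whole network.

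**(3)** Selecting whole sentences cannot give such a guarantee (Section 5.1). Even a selector that knows the true parameter may need exponentially many sentences where polynomially many suffixes suffice. Hence Theorem 4.3 of Deb et al. (2025) fails when embeddings depend on earlier tokens.

**(4)** The factor $\log(N/n)$ is sharp, and $\Omega(d)$ bits of advice are necessary (Section 5.2).

## 2. Problem Formulation

The corpus consists of $N$ independent sentences $y_i=(y_{i,1},\dots,y_{i,M})$ over a vocabulary $[L]$. The embedding $x_{i,j}\in\mathbb R^d$ is a known function of $i$ and of $y_{i,1},\dots,y_{i,j-1}$. The dependence on $i$ covers prompts, on which we condition. Shorter sentences are padded with positions where $x_{i,j}=0$, which do not affect the fit. Given the earlier tokens, $y_{i,j}$ is drawn from

$$p(\ell\mid x_{i,j};\Theta_*)=\frac{\exp(\theta_\ell^{*\top}x_{i,j})}{\sum_{k=1}^L\exp(\theta_k^{*\top}x_{i,j})},\qquad \Theta_*=(\theta^*_\ell)_{\ell\in[L]}\in\mathbb R^{d\times L}.\tag{1}$$

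A *mask* $z\in\{0,1\}^{N\times M}$ marks the tokens that we train on. Its *size* $|z|$ is the number of sentences with a marked token. It is a *suffix mask* if $z_{i,j}$ is nondecreasing in $j$. The training loss is

$$\mathcal L_z(\Theta)=-\sum_{i,j}z_{i,j}\log p(y_{i,j}\mid x_{i,j};\Theta).\tag{2}$$

Let $A_{i,j}=x_{i,j}x_{i,j}^\top$ and $A_i=\sum_jA_{i,j}$. The *design matrices* of a mask and of a set $\mathcal S\subseteq[N]$ are

$$V(z)=I+\sum_{i,j}z_{i,j}A_{i,j},\qquad V_{\mathcal S}=I+\sum_{i\in\mathcal S}A_i.$$

We write $\langle A,B\rangle=\operatorname{tr}(AB)$ and $\|\Delta\|_V^2=\operatorname{tr}(\Delta^\top V\Delta)$. Logarithms are natural. Throughout, $\delta\in(0,1/2]$, $\Lambda=\log(4NMd/\delta)$, and $C$ denotes absolute constants.

Let $U_1,\dots,U_N$ be independent and uniform on $[0,1]$, and independent of everything else. Order the positions $(i,j)$ lexicographically. A *causal rule* computes each $z_{i,j}$ as a fixed function of $U$ and of the matrices $A_{i',j'}$ with $(i',j')\le(i,j)$. Such a rule decides whether to train on a token before that token is revealed.

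**Objective:** We are given a set $\mathcal S$ of $n$ sentences, which may depend arbitrarily on the corpus and even on $\Theta_*$. We seek a small suffix mask such that $V(z)$ nearly dominates $V_{\mathcal S}$ and the minimizer of (2) is accurate in the norm $\|\cdot\|_{V_{\mathcal S}}$.

## 3. Algorithm

In this section, the $A_{i,j}$ are arbitrary positive semidefinite $d\times d$ matrices with trace at most $1$. No probabilistic model is assumed.

Both of our algorithms raise the probability of training on a sentence exponentially as its prefix accumulates information. This idea is due to Awerbuch et al. (1996), and we need a version with caps. Given scores $a_j\ge0$ and caps $0<\sigma\le u_1\le\dots\le u_M\le1$, define

$$b_0=\sigma,\qquad b_j=\min\{u_j,\;b_{j-1}e^{a_j}\}.\tag{3}$$

We view $b_j$ as the probability of training on token $j$. Then $b_M$ is the expected cost of the sentence and $\sum_jb_ja_j$ is its expected gain. Token $j$ is *throttled* if $b_j=u_j<1$.

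**Lemma 3.1.** *The sequence $b_j$ is nondecreasing, and*

$$\text{(i)}\quad\sum_jb_ja_j-b_M\ge-\sigma,\qquad\quad\text{(ii)}\quad\sum_jb_ja_j-b_M\ge\sum_{j\text{ not throttled}}a_j-\log\frac1\sigma-1.$$

*Proof.* See Section 3.3. ∎

By (i), every sentence nearly pays for its own cost. By (ii), the rule collects all but a logarithmic amount of the unthrottled score.

### 3.1 One-Pass Causal Design

We first apply (3) without caps, with the increments of $\log\det$ as scores. This gives a simple causal counterpart of FisherSFT.

**Algorithm 1** (one-pass causal design, with budget $n\le N$)

1. Set $V\gets I$, $\sigma\gets n/N$ and $\alpha\gets n/(d\Lambda)$.
2. For $i=1,\dots,N$, run lines 3 to 5.
3. For each $j$, set $g_j\gets\log\det(V+\sum_{k\le j}A_{i,k})-\log\det V$.
4. For each $j$, set $z_{i,j}\gets\mathbb 1\{U_i\le\sigma e^{\alpha g_j}\}$.
5. Set $V\gets V+\sum_jz_{i,j}A_{i,j}$.

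**Proposition 3.2.** *Algorithm 1 is a causal rule with $\mathbb E|z|\le2n$. If $n\ge d\Lambda^2$, then every sentence $i$ satisfies*

$$\sum_{j:\,z_{i,j}=0}\operatorname{tr}\big(V(z)^{-1}A_{i,j}\big)\le\frac{2d\Lambda^2}{n}.$$

*Proof.* Apply Lemma 3.1 to sentence $i$ with $u_j=1$ and $a_j=\alpha(g_j-g_{j-1})$, where $g_0=0$. Then $b_j$ is the conditional probability that $z_{i,j}=1$. By submodularity, line 5 raises $\log\det V$ by at least $\sum_jz_{i,j}a_j/\alpha$. By (i), the conditional mean of this increase is at least $(b_M-\sigma)/\alpha$. Since $\log\det V\le d\Lambda$ at all times, $\mathbb E|z|\le N\sigma+\alpha d\Lambda=2n$.

If $z_{i,j}=0$, then $g_j\le\log(N/n)/\alpha\le d\Lambda^2/n\le1$. The second claim follows from $V\preceq V(z)$ and from $1+\operatorname{tr}Y\le\det(I+Y)$ for $Y\succeq0$. ∎

### 3.2 Repairing an Arbitrary Design

Algorithm 1 is tied to one design criterion. Our main theorem competes with any set, in all directions at once.

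**Theorem 3.3.** *Let $\varepsilon\in(0,1/24]$. There is a list $\mathcal R$ of causal rules, depending only on $N,M,d,\varepsilon,\delta$, with*

$$\log|\mathcal R|=O_\varepsilon(d\Lambda^5)$$

*and with the following property. For every corpus and every set $\mathcal S$ of $n\ge1$ sentences, Algorithm 2 chooses a rule in $\mathcal R$ without looking at $U$. With probability at least $1-\delta$ over $U$, the rule produces a suffix mask with*

$$|z|\le n\Big(\log\frac Nn+4\Big),\qquad V(z)\succeq(1-12\varepsilon)\,V_{\mathcal S}.$$

*The algorithm takes $\tilde O_\varepsilon(NMd^2+d^4)$ expected arithmetic operations, counting an eigendecomposition as $O(d^3)$.*

The parameters are

$$\beta=\frac{\varepsilon^2}{20\Lambda},\qquad\tau=\frac{\beta}{dNM},\qquad r=\Big\lceil\frac{\log 2d}{\varepsilon}\Big\rceil,\qquad\eta=\frac{\varepsilon}{r+1},$$

$$R=\frac{2\Lambda}{\eta},\qquad K=1+\frac{\log d+(r+1)\log(1/\varepsilon)}{\varepsilon^2},\qquad T=\Big\lceil\frac{RK}{\varepsilon}\Big\rceil.$$

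A matrix $P$ is a *probe* for $W\succeq0$ if

$$\big|\operatorname{tr}(PA_{i,j}P^\top)-\langle W,A_{i,j}\rangle\big|\le\varepsilon\langle W,A_{i,j}\rangle+\tau\quad\text{for all }i,j.\tag{4}$$

We take probes from Lemma B.1, where each is described by $O_\varepsilon(d\Lambda^2)$ bits.

**Algorithm 2** (SuffixSFT)

1. If $n\le100\,d\Lambda^3/\varepsilon^2$, return the rule that trains on all tokens of the sentences in $\mathcal S$.
2. Set $\mathcal S'\gets\mathcal S$. For each $i\notin\mathcal S$ in turn, add $i$ to $\mathcal S'$ if $\operatorname{tr}(V_{\mathcal S'}^{-1}A_i)>\beta$.
3. Set $H\gets V_{\mathcal S'}$, $\sigma\gets|\mathcal S'|/N$, $m\gets|\mathcal S'|(\log(1/\sigma)+2)$, and $w_{i,j}\gets\sigma/\eta$ for all $i,j$.
4. For $t=1,\dots,T$, run lines 5 to 9.
5. Set $X\gets\varepsilon TI+H^{-1/2}\big((t-1)I+\sum_{i,j}w_{i,j}A_{i,j}\big)H^{-1/2}$ and $\rho_t\gets X^{-r-1}/\operatorname{tr}X^{-r-1}$.
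6. Find a probe $P_t$ for $W_t=H^{-1/2}\rho_tH^{-1/2}$, and set $q_{i,j}\gets\operatorname{tr}(P_tA_{i,j}P_t^\top)$.
7. Let $b_{i,j}(\alpha)$ be given by (3), with caps $\min\{1,\eta w_{i,j}\}$ and scores $\alpha q_{i,j}$.
8. Let $\alpha_t$ be the smallest point of the grid $\{k/(2mM):1\le k\le\lceil2m^2M/\varepsilon\rceil\}$ with $\sum_ib_{i,M}(\alpha_t)\ge m$. If there is none, take the largest grid point.
9. Set $w_{i,j}\gets w_{i,j}+b_{i,j}(\alpha_t)$ for all $i,j$.
10. Find a probe $P_0$ for $H^{-1}/d$. Call $(i,j)$ *forced* if $d\sum_{k\le j}\operatorname{tr}(P_0A_{i,k}P_0^\top)>3\beta$.
11. Set $z_{i,j}=1$ exactly when $(i,j)$ is forced or $U_i\le\pi_{i,j}:=w_{i,j}/((1+\varepsilon)T)$.

By induction, $w_{i,j}$ is nondecreasing in $j$, so the caps in line 7 are admissible.

The algorithm reads the whole corpus. However, once the tuple $(|\mathcal S'|,P_0,P_1,\alpha_1,\dots,P_T,\alpha_T)$ is fixed, $z_{i,j}$ depends only on $U_i$ and $A_{i,1},\dots,A_{i,j}$. The tuple thus names a causal rule.

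Each round puts weight on the directions where the accumulated information lags behind $H$, and spends a budget of about $m$ on them. Without caps, a round could spend its budget on a single direction, leading to about $d$ rounds and $d^2$ bits. The caps force multiplicative growth, and we show that polylogarithmically many rounds then suffice. Theorem 3.3 is proved in Appendix B.

### 3.3 Proof of Lemma 3.1

Since $b_{j-1}\le u_j$ and $a_j\ge0$, we have $b_j\ge b_{j-1}$. Moreover, $b_{j-1}\ge b_je^{-a_j}\ge b_j(1-a_j)$. Summing $b_j-b_{j-1}\le b_ja_j$ gives (i).

A token with $b_j<u_j$ has $a_j=\log(b_j/b_{j-1})$, so the scores of all such tokens sum to at most $\log(1/\sigma)$. Every other unthrottled token has $b_j=1$. Together with $b_M\le1$, this gives (ii). ∎

## 4. Error Bound

We use the boundedness assumption of Deb et al. (2025).

**Assumption 4.1.** All embeddings satisfy $\|x_{i,j}\|_2\le1$, and $\Theta_*$ lies in $\mathcal B=\{\Theta:\max_\ell\|\theta_\ell\|_2\le1,\ \Theta\mathbf 1=0\}$.

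Let $\hat\Theta$ be any minimizer of (2) over $\mathcal B$.

**Theorem 4.2.** *Suppose that Assumption 4.1 holds. Let $\mathcal S$ be any set of $n$ sentences, chosen after seeing the corpus, and run Algorithm 2 with $\varepsilon=1/24$. With probability at least $1-2\delta$, the mask has size at most $n(\log(N/n)+4)$ and*

$$\|\hat\Theta-\Theta_*\|^2_{V_{\mathcal S}}\le C\,dL\,(L\Lambda+\Lambda^5).\tag{5}$$

*On the same event, the maximum prediction error satisfies*

$$\max_i\sum_j\|(\hat\Theta-\Theta_*)^\top x_{i,j}\|_2\le\sqrt{C\,dL\,(L\Lambda+\Lambda^5)\;M\max_i\operatorname{tr}(V_{\mathcal S}^{-1}A_i)}.\tag{6}$$

For comparison, with a design fixed in advance and $\Theta_*=0$, the left side of (5) is asymptotically $L\chi^2_{d(L-1)}$. So (5) has the fixed-design order $dL^2$, up to logarithms. The term $\Lambda^5$ is the cost of hindsight, and it is dominated once $L\ge\Lambda^4$.

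**FisherSFT.** Let $\mathcal S$ be the greedy set of Deb et al. (2025). The greedy gains in $\log\det$ are nonincreasing, so the last one is at most $d\Lambda/n$. Their diversity assumption implies that no sentence, selected or not, has a gain larger than $\kappa$ times the last one at that step. For $n\ge\kappa d\Lambda$, this gives $\max_i\operatorname{tr}(V_{\mathcal S}^{-1}A_i)\le2\kappa d\Lambda/n$. The bound (6) becomes

$$\tilde O\big(dL\sqrt{\kappa M/n}\big).$$

**Beyond the last layer.** Consider a network that is linearized around an arbitrary base model $p_0$:

$$p_\omega(\ell\mid\text{prefix})\propto p_0(\ell\mid\text{prefix})\exp\big(\omega^\top\psi(\text{prefix},\ell)\big).\tag{7}$$

Its exact Fisher information at the base model is $F_{i,j}=\operatorname{Cov}_{\ell\sim p_0}\psi(\text{prefix},\ell)$.

**Theorem 4.3.** *Suppose that the tokens follow (7) with $\omega_*\in\mathbb R^d$, $\|\omega_*\|_2\le1$ and $\|\psi\|_2\le1$. Set $A_{i,j}=F_{i,j}$, and run Algorithm 2 with $\varepsilon=1/24$ on any set $\mathcal S$ of $n$ sentences. With probability at least $1-2\delta$, the mask has size at most $n(\log(N/n)+4)$, and the masked maximum likelihood estimate over the unit ball satisfies $\|\hat\omega-\omega_*\|^2_{V_{\mathcal S}}\le Cd\Lambda^5$.*

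This bound is nearly linear in the number of parameters because the advice in Theorem 3.3 is nearly linear in $d$.

### 4.1 Proof Sketch

Under a fixed causal rule, likelihood ratios remain martingales. A union bound then covers a whole list.

**Lemma 4.4.** *Suppose that Assumption 4.1 holds, and let $\mathcal R$ be a fixed finite list of causal rules. With probability at least $1-\delta$, every rule in $\mathcal R$ satisfies*

$$\|\hat\Theta-\Theta_*\|^2_{V(z)}\le CL\,(dL\Lambda+\log|\mathcal R|).$$

The lemma holds in particular for the rule that Algorithm 2 chooses. Theorem 3.3 gives $V_{\mathcal S}\preceq2V(z)$, and (5) follows. Complete proofs are in Appendix C.

Two other lists are instructive. With Algorithm 1 as the only rule, Proposition 3.2 bounds the prediction error on the untrained tokens of every sentence by $CdL\sqrt{M\Lambda^3/n}$, with no diversity assumption. With the list of all $n$-subsets, the lemma bounds the squared error of unrepaired training by $CL(dL\Lambda+n\log(eN/n))$. So the repair improves this bound once $n\log(N/n)$ exceeds about $dL\Lambda+d\Lambda^5$.

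## 5. Lower Bounds

### 5.1 Whole Sentences Do Not Suffice

Let $L=2$, $M=d$ and $\Theta=(\theta,-\theta)$. Set $x_{i,j}=e_j$ if the first $j-1$ tokens all equal $1$, and $x_{i,j}=0$ otherwise. Let $\theta^*=e_d/2$. Call a sentence *deep* if it begins with $d-1$ ones. The prediction error on a deep sentence is $\sqrt2\,\|\hat\theta-\theta^*\|_1$.

**Theorem 5.1.** *Take any corpus, any nonempty set $\mathcal S$, and any weight decay $\lambda\ge0$. Let $\hat\theta$ minimize the loss on all tokens of $\mathcal S$ plus $\lambda\|\theta\|_2^2$, over the unit ball or over $\mathbb R^d$. If $|\mathcal S|<2^{d-3}$, then the prediction error on every deep sentence exceeds $1/6$.*

*Proof.* Since $\sqrt2/8>1/6$, it suffices to show that $\|\hat\theta-\theta^*\|_1\le1/8$ implies $|\mathcal S|\ge2^{d-3}$.

Let $n_k$ count the sentences in $\mathcal S$ that begin with $k-1$ ones, and let $\hat p_k=e^{\hat\theta_k}/(2\cosh\hat\theta_k)$. Since $\|\hat\theta\|_2\le5/8$, the gradient vanishes at $\hat\theta$. That is,

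$$n_{k+1}-n_k\hat p_k=\lambda\hat\theta_k,\qquad k=1,\dots,d.$$

The last equation and $\hat\theta_d\ge3/8$ give $\lambda\le4n_{d+1}$. If $\lambda>0$, this implies $n_d\ge1$. If $\lambda=0$, then $n_{k+1}=n_k\hat p_k>0$ by induction, and again $n_d\ge1$.

For $k<d$, we have $\lambda\le4n_{k+1}$, and so $n_k\hat p_k\ge n_{k+1}(1-4|\hat\theta_k|)$. Also $\hat p_k\le e^{|\hat\theta_k|}/2$ and $\sum_{k<d}|\hat\theta_k|\le1/8$. Multiplying over $k<d$ yields

$$|\mathcal S|=n_1\ge2^{d-1}e^{-1/8}\big(1-\tfrac12\big)\,n_d\ge2^{d-3}.\qquad∎$$

Now let $N=4^d$, $n=d^9$ and $d\to\infty$. With high probability, at least $2^d$ sentences are deep, and each of them has $A_i=I$. FisherSFT selects only deep sentences, so $\kappa=1$. The bound in Theorem 4.3 of Deb et al. (2025) then tends to zero, while the error of *every* set of $n$ sentences exceeds $1/6$. Their proof treats the selected embeddings as independent of the labels.

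In contrast, (6) shows that $O(d^{10})$ suffixes from the same corpus give error $O(d^{-1/2})$.

### 5.2 The Price Is Sharp

Let $d=1$, $\Theta_*=0$, $N\ge2n$ and $M\ge1+L\log N$. Token $1$ ends a sentence: $x_{i,j}=1$ if it has not occurred before position $j$, and $x_{i,j}=0$ otherwise. Let $\mathcal S$ be the $n$ longest sentences, which is what FisherSFT selects.

**Theorem 5.2.** *With probability at least $1-e^{-n/4}$, the following holds for all $\gamma,\varepsilon\in(0,1)$ and all masks $z$, whether or not they are suffix masks. If $V(z)\ge\gamma V_{\mathcal S}$ and $\max_\ell|\hat\theta_\ell|\le\varepsilon$, then*

$$|z|\ge e^{-2\varepsilon}\Big(\gamma\Big(1-\frac1L\Big)\,n\log\frac N{2n}-1\Big).$$

*Proof.* Let $k=1+\lfloor(L-1)\log(N/2n)\rfloor\le M$. Each sentence has $A_i\ge k$ with probability $(1-1/L)^{k-1}\ge2n/N$. By the Chernoff bound, at least $n$ sentences do so with probability at least $1-e^{-n/4}$. On this event, $V_{\mathcal S}\ge n(L-1)\log(N/2n)$.

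Let $v=V(z)-1$ be the number of trained tokens with $x_{i,j}=1$. At most $|z|$ of them equal token $1$, since each sentence ends at most once. The likelihood is invariant under a common shift of the $\theta_\ell$, and the norm constraints are inactive at $\hat\Theta$. Hence the gradient vanishes, which gives $v\,p(1\mid1;\hat\Theta)\le|z|$. The claim follows from $p(1\mid1;\hat\Theta)\ge e^{-2\varepsilon}/L$ and $v\ge\gamma V_{\mathcal S}-1$. ∎

Fix $\gamma$, and let $L$ and $N/n$ tend to infinity with $L\Lambda=o(n)$. Consider any list with $\log|\mathcal R|=o(n\log(N/n))$. By Lemma 4.4, with probability at least $1-\delta$, each of its masks with $V(z)\ge\gamma V_{\mathcal S}$ has $\max_\ell|\hat\theta_\ell|=o(1)$. Such a mask therefore needs $(\gamma-o(1))\,n\log(N/n)$ sentences. As $\gamma\to1$, this matches Theorem 3.3, including the leading constant.

The list size is also optimal up to logarithms. Let $M=1$, let $64$ divide $d$, and take $g\ge3$ sentences with embedding $e_k$ for each $k\in[d]$. Let $\mathcal S$ range over the unions of $d/64$ such groups. A mask that meets Theorem 3.3 has at least $g/3$ sentences in each group of $\mathcal S$, and its size allows this in at most $d/2$ groups. So one mask serves at most a $2^{-d/64}$ fraction of the sets $\mathcal S$. Averaging over $U$ gives $|\mathcal R|\ge2^{d/64-1}$.

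## 6. Conclusions

Information that is found in hindsight cannot, in general, be used by training on the sentences that contain it. It can always be used by training on suffixes, at a sharp worst-case price of $\log(N/n)$ times as many sentences. The design theorem holds for every corpus and every selection method.

The error bounds assume a well-specified model with bounded parameters. We have not optimized the logarithmic factors in Algorithm 2, and we report no experiments. Algorithm 1 is simple enough to test directly.

## A. Related Works

Information-based selection is well developed when the features do not depend on the responses (Wang et al., 2019; Chen and Biros, 2023; Yang et al., 2026). Deb et al. (2025), the closest work to ours, brought it to sentences. We use their model, design matrix and error metric. Any of these methods can supply the input of Algorithm 2. Inane et al. (2026) study a different limitation, namely whether a selector can identify a subset with low population risk.

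**Response-dependent sampling:** Fithian and Hastie (2014) and Wang and Kim (2020) remove selection bias by conditioning the likelihood on selection. For sentences, the normalizer is a sum over all continuations. Conditioning also changes the Fisher information, so it does not by itself deliver $V_{\mathcal S}$.

**Online selection:** Confidence ellipsoids for a single causal rule are standard (Abbasi-Yadkori et al., 2011). Cohen et al. (2016) and Pronzato and Wang (2020) select observations online and pay for each one. Awerbuch et al. (1996) commit to scalar reward streams with exponentially growing probabilities, and obtain logarithmic competitive ratios. Algorithm 1 combines their idea with the determinant potential of online row sampling. The function $x+x\log(1/x)$, which governs our size bound at $x=n/N$, also appears in the prophet inequality of Hill and Kertz (1983). We know of no earlier result that dominates an arbitrary hindsight design in the semidefinite order.

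**Proof techniques:** Controlling adaptivity by description length follows Dwork et al. (2015). Multiplicative growth of variables and analysis by phases come from parallel solvers for positive programs (Luby and Nisan, 1993; Young, 2001; Allen-Zhu et al., 2016). Those solvers update a variable according to its total benefit, which here depends on future tokens. Lemma 3.1 replaces that update. Probes use random projections as in Spielman and Srivastava (2011), and Lemma C.1 is a standard likelihood argument (Zhang, 2006).

## B. Proof of Theorem 3.3

We use the operator monotonicity of the logarithm and three other known results.

- **Lieb and Thirring (1976).** For $A,B\succeq0$ and an integer $r\ge1$, $\operatorname{tr}(A^{1/2}BA^{1/2})^r\le\operatorname{tr}(A^rB^r)$.
- **Quantum Pinsker inequality.** For positive definite $\rho,\rho'$ with unit trace, $\operatorname{tr}\rho(\log\rho-\log\rho')\ge\frac12\|\rho-\rho'\|_1^2$.
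- **Matrix Chernoff bound (Tropp, 2012).** Let $Y_i$ be independent $d\times d$ matrices with $0\preceq Y_i\preceq cI$, and let $\mu=\lambda_{\min}(\sum_i\mathbb EY_i)$. Then $\lambda_{\min}(\sum_iY_i)\le(1-\varepsilon)\mu$ with probability at most $d\,e^{-\varepsilon^2\mu/(2c)}$.

If the algorithm stops in line 1, then $|z|=n$ and $V(z)=V_{\mathcal S}$. So assume that $n>100\,d\Lambda^3/\varepsilon^2$.

Each addition in line 2 raises $\log\det V_{\mathcal S'}$ by at least $\log(1+\beta)\ge\beta/2$, and this quantity never exceeds $d\Lambda$. The matrix $V_{\mathcal S'}$ only grows. Therefore

$$|\mathcal S'|-n\le\frac{2d\Lambda}{\beta}\le\frac{0.4\,n}{\Lambda},\qquad\operatorname{tr}(H^{-1}A_i)\le\beta\ \text{ for all }i\notin\mathcal S'.\tag{8}$$

### B.1 Probes

**Lemma B.1.** *There is a set $\mathcal P$, independent of the corpus, with $\log|\mathcal P|=O_\varepsilon(d\Lambda^2)$, that contains a probe for every corpus and every $W\succeq0$ with $\operatorname{tr}W\le1$. One random trial finds such a probe with probability at least $1/2$.*

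*Proof.* Let $k=\lceil8\Lambda/\varepsilon^2\rceil$ and $P'=k^{-1/2}GW^{1/2}$, where $G$ is a $k\times d$ standard Gaussian matrix. For $A\succeq0$, the quantity $\operatorname{tr}(P'AP'^\top)$ equals $\langle W,A\rangle$ times a convex combination of $\chi^2_k/k$ variables. By Jensen's inequality, this combination obeys the Chernoff bounds of a single such variable. It therefore lies in $[1-\varepsilon,1+\varepsilon]$ except with probability $2e^{-k\varepsilon^2/8}$.

With probability at least $1/2$, this holds for $I$ and all $A_{i,j}$ simultaneously. In particular, $\|P'\|_F\le1.1$. Round the entries of $P'$ toward zero to multiples of $\tau/(3kd)$, and call the result $P$. Then $\|P^\top P-P'^\top P'\|_{\rm op}\le2.2\,\tau/3\le\tau$, which gives (4). Let $\mathcal P$ be the set of $k\times d$ matrices with entries on this grid in $[-2,2]$. ∎

Since $H\succeq I$, the matrices $W_t$ and $H^{-1}/d$ have trace at most $1$. So the lemma applies to them, and $q_{i,j}\le2$.

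### B.2 One Round

Let $X_{t-1}$ be the matrix $X$ in round $t$, and define $X_T$ by the same formula after the last round. Write $b_{i,j}=b_{i,j}(\alpha_t)$, and let

$$D_t=X_t-X_{t-1}=H^{-1/2}\Big(I+\sum_{i,j}b_{i,j}A_{i,j}\Big)H^{-1/2}.$$

Let $B_t$ be the sum of $H^{-1/2}A_{i,j}H^{-1/2}$ over the tokens of $\mathcal S'$ that are throttled in round $t$. Then $0\preceq B_t\preceq I$.

**Lemma B.2.** *In every round,*

$$\sum_ib_{i,M}\le m+2,\qquad D_t\preceq\eta X_{t-1},\qquad\langle\rho_t,D_t\rangle\ge1-5\varepsilon-\langle\rho_t,B_t\rangle.$$

*Proof.* The cost $c(\alpha)=\sum_ib_{i,M}(\alpha)$ is nondecreasing, and $c(0)=|\mathcal S'|<m$. Since $q_{i,j}\le2$, one grid step multiplies the cost by at most $e^{1/m}$. Hence $c(\alpha_t)\le me^{1/m}\le m+2$.

The second claim follows from $b_{i,j}\le\eta w_{i,j}$ and $H^{-1}\preceq I\preceq\eta\varepsilon TI$.

For the third claim, let $J$ be the set of unthrottled tokens of $\mathcal S'$. Sum Lemma 3.1(ii) over $\mathcal S'$ and Lemma 3.1(i) over the other sentences. This gives

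$$\alpha_t\sum_{i,j}b_{i,j}q_{i,j}-c(\alpha_t)\ge\alpha_t\sum_{J}q_{i,j}-m.$$

By line 8, either $c(\alpha_t)\ge m$ or $\alpha_t\ge m/\varepsilon$. In both cases, $\sum_{i,j}b_{i,j}q_{i,j}\ge\sum_Jq_{i,j}-\varepsilon$.

Since $\langle W_t,H\rangle=1$, we have

$$s:=\sum_J\langle W_t,A_{i,j}\rangle=1-\operatorname{tr}W_t-\langle\rho_t,B_t\rangle\in[0,1].$$

Applying (4) to both sides of the previous inequality, with $NM\tau\le\varepsilon$, gives

$$\sum_{i,j}b_{i,j}\langle W_t,A_{i,j}\rangle\ge\frac{(1-\varepsilon)s-3\varepsilon}{1+\varepsilon}\ge s-5\varepsilon.$$

Adding $\operatorname{tr}W_t$ to both sides proves the claim. ∎

### B.3 All Rounds

We track the potential $\Phi(X)=(\operatorname{tr}X^{-r})^{-1/r}$, which satisfies $\Phi(X)\le\lambda_{\min}(X)$.

**Lemma B.3.** *In every round, $\Phi(X_t)-\Phi(X_{t-1})\ge e^{-2\varepsilon}\langle\rho_t,D_t\rangle$.*

*Proof.* Write $X=X_{t-1}$ and $E=X^{-1/2}D_tX^{-1/2}$. Lemma B.2 gives $0\preceq E\preceq\eta I$. By the mean value theorem and $(1+\eta)^{-r-1}\ge e^{-\varepsilon}$, we have $(I+E)^{-r}\preceq I-re^{-\varepsilon}E$. The Lieb–Thirring inequality then gives

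$$\operatorname{tr}X_t^{-r}\le\operatorname{tr}\big(X^{-r}(I+E)^{-r}\big)\le(1-r\zeta)\operatorname{tr}X^{-r},\qquad\zeta=e^{-\varepsilon}\,\frac{\operatorname{tr}(X^{-r-1}D_t)}{\operatorname{tr}X^{-r}}.$$

Hence $\Phi(X_t)\ge(1+\zeta)\Phi(X)$. Moreover,

$$\zeta\,\Phi(X)=e^{-\varepsilon}\,\Phi(X)^{r+1}\operatorname{tr}(X^{-r-1})\,\langle\rho_t,D_t\rangle.$$

By the power mean inequality, $\Phi(X)^{r+1}\operatorname{tr}X^{-r-1}\ge d^{-1/r}\ge e^{-\varepsilon}$. ∎

It remains to show that throttling costs little. Each token is throttled in few rounds, but $\rho_t$ could in principle follow the throttled tokens. The next lemma excludes this.

**Lemma B.4.** *If $\lambda_{\min}(X_T)\le T$, then $\sum_{t=1}^T\langle\rho_t,B_t\rangle\le2\varepsilon T$.*

*Proof.* The quantity $\eta w_{i,j}$ starts at $\sigma\ge1/N$. Whenever the token is throttled, this quantity is below $1$ and is multiplied by $1+\eta$. So each token is throttled in at most $1+2(\log N)/\eta\le R$ rounds. Therefore $\sum_tB_t\preceq RI$.

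Let $Z_t=\operatorname{tr}X_t^{-r-1}$. The matrices $X_t$ increase, so $Z_t$ is nonincreasing and lies in $[T^{-r-1},\,d(\varepsilon T)^{-r-1}]$. Group the rounds into phases by the value of $\lfloor\varepsilon^{-2}\log(Z_0/Z_{t-1})\rfloor$. There are at most $K$ phases.

Let $s$ be the first round of the phase that contains $t$. Since $\log X_{t-1}\succeq\log X_{s-1}$,

$$\operatorname{tr}\rho_t(\log\rho_t-\log\rho_s)=-(r+1)\langle\rho_t,\log X_{t-1}-\log X_{s-1}\rangle+\log\frac{Z_{s-1}}{Z_{t-1}}\le\varepsilon^2.$$

Pinsker's inequality and $0\preceq B_t\preceq I$ give $\langle\rho_t-\rho_s,B_t\rangle\le\frac12\|\rho_t-\rho_s\|_1\le\varepsilon$. Within one phase, $\sum_t\langle\rho_s,B_t\rangle\le R$. The total over all phases is at most $\varepsilon T+KR\le2\varepsilon T$. ∎

If $\lambda_{\min}(X_T)\le T$, then Lemmas B.2 to B.4 give $\Phi(X_T)\ge e^{-2\varepsilon}(1-7\varepsilon)T$. So in all cases $X_T\succeq(1-9\varepsilon)TI$. For the final weights, this reads

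$$TI+\sum_{i,j}w_{i,j}A_{i,j}\succeq(1-10\varepsilon)\,TH.$$

Since $1/\eta\le\varepsilon T$, the final weights satisfy $w_{i,j}\le(1+\varepsilon)T$ and $\sum_iw_{i,M}\le\varepsilon T|\mathcal S'|+T(m+2)$. Dividing by $(1+\varepsilon)T$, we obtain

$$\pi_{i,j}\le1,\qquad\sum_i\pi_{i,M}\le m+2,\qquad I+\sum_{i,j}\pi_{i,j}A_{i,j}\succeq(1-11\varepsilon)H.\tag{9}$$

### B.4 Rounding

The forced tokens of a sentence form a suffix, and $\pi_{i,j}$ is nondecreasing in $j$. So $z$ is a suffix mask.

We have $dM\tau\le\beta$. By (4) and (8), no sentence outside $\mathcal S'$ has a forced token. By (4) again, the unforced tokens of any sentence satisfy

$$\sum_{j\text{ unforced}}\operatorname{tr}(H^{-1}A_{i,j})\le\frac{4\beta}{1-\varepsilon}\le5\beta.$$

Thus $H^{-1/2}V(z)H^{-1/2}$ is a deterministic positive semidefinite matrix plus independent terms $0\preceq Y_i\preceq5\beta I$. Split the deterministic matrix into equal parts of norm at most $5\beta$. By (9), the mean of the whole sum is at least $(1-11\varepsilon)I\succeq I/2$. The matrix Chernoff bound gives

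$$V(z)\succeq(1-12\varepsilon)H\succeq(1-12\varepsilon)V_{\mathcal S},$$

except with probability $de^{-\varepsilon^2/(20\beta)}=de^{-\Lambda}\le\delta/2$.

For the size, Bernstein's inequality and (9) give

$$|z|\le|\mathcal S'|+(m+2)+\sqrt{2(m+2)\Lambda}+\Lambda,$$

except with probability $e^{-\Lambda}\le\delta/2$. By (8) and $\Lambda\ge\log N+2$, we have $|\mathcal S'|\le1.2n$, $m\le n(\log(N/n)+2.4)$ and $m+2\le2n\Lambda$. Our lower bound on $n$ gives $2+2\Lambda\sqrt n+\Lambda\le0.4n$. Hence $|z|\le n(\log(N/n)+4)$.

### B.5 The List and the Running Time

The list $\mathcal R$ has one rule for each index set of size at most $100\,d\Lambda^3/\varepsilon^2$. It also has one rule for each tuple $(|\mathcal S'|,P_0,P_1,\alpha_1,\dots,P_T,\alpha_T)$ with probes in $\mathcal P$ and each $\alpha_t$ on the grid. A tuple defines a causal rule on every corpus, through the scores $q_{i,j}$ and lines 7, 9, 10 and 11.

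There are $\exp(O_\varepsilon(d\Lambda^4))$ index sets. Since $T=O_\varepsilon(\Lambda^3)$, there are $\exp(O_\varepsilon(d\Lambda^5))$ tuples.

Line 2 takes $O(NMd^2)$ operations and $\tilde O_\varepsilon(d)$ matrix inversions. Each round takes $\tilde O_\varepsilon(NMd^2+d^3)$ expected operations, using binary search in line 8. This completes the proof. ∎

## C. Proof of Error Bound

A *predictor* $f$ assigns a distribution $f_{i,j}$ on $[L]$ to each position, as a function of $i$ and the earlier tokens of sentence $i$. Let $p^*$ be the true predictor, and define

$$h^2_{i,j}(f)=\frac12\sum_\ell\Big(\sqrt{p^*_{i,j}(\ell)}-\sqrt{f_{i,j}(\ell)}\Big)^2.$$

The first lemma makes no assumption on the architecture.

**Lemma C.1.** *Fix a finite set $\mathcal F$ of predictors and a finite list $\mathcal R$ of causal rules. With probability at least $1-\delta$, for all $f\in\mathcal F$ and all rules in $\mathcal R$,*

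$$\sum_{i,j}z_{i,j}h^2_{i,j}(f)\le\frac12\sum_{i,j}z_{i,j}\log\frac{p^*_{i,j}(y_{i,j})}{f_{i,j}(y_{i,j})}+\log\frac{|\mathcal F||\mathcal R|}\delta.$$

*Proof.* Fix $f$ and a rule. Reveal $U$ first, and then the tokens in lexicographic order. Both $z_{i,j}$ and $h^2_{i,j}(f)$ are known before $y_{i,j}$ is revealed. The conditional mean of $\sqrt{f_{i,j}(y_{i,j})/p^*_{i,j}(y_{i,j})}$ is $1-h^2_{i,j}(f)\le e^{-h^2_{i,j}(f)}$. Hence

$$\mathbb E\prod_{i,j}\Big(e^{h^2_{i,j}(f)}\sqrt{f_{i,j}(y_{i,j})/p^*_{i,j}(y_{i,j})}\Big)^{z_{i,j}}\le1.$$

Markov's inequality and a union bound finish the proof. ∎

**Lemma C.2.** *Consider model (7), where $\omega_*$ lies in a compact subset $\Omega$ of the unit ball of a norm on $\mathbb R^\nu$. Suppose that $|\omega^\top\psi|\le\|\omega\|$ for all $\omega\in\mathbb R^\nu$. Fix a finite list $\mathcal R$ of causal rules. With probability at least $1-\delta$, for every rule in $\mathcal R$, every masked maximum likelihood estimate $\hat\omega$ over $\Omega$ satisfies*

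$$\sum_{i,j}z_{i,j}(\hat\omega-\omega_*)^\top F_{i,j}(\hat\omega-\omega_*)\le C(\nu\Lambda+\log|\mathcal R|).$$

*Proof.* Apply Lemma C.1 to a $1/(NM)$-net of $\Omega$ with at most $(3NM)^\nu$ points. Let $\omega'$ be the net point nearest to $\hat\omega$. The log-probabilities under $\omega'$ and $\hat\omega$ differ by at most $2/(NM)$ per token, and the masked likelihood of $\hat\omega$ is at least that of $\omega_*$. Therefore

$$\sum_{i,j}z_{i,j}h^2_{i,j}(p_{\omega'})\le1+\nu\log(3NM)+\log(|\mathcal R|/\delta).$$

Every $\omega\in\Omega$ satisfies $p_\omega\ge e^{-2}p_0$. Also, $(\sqrt a-\sqrt b)^2\ge\frac14\min\{a,b\}\log^2(a/b)$ for $a,b>0$. Since a second moment is at least the variance,

$$h^2_{i,j}(p_{\omega'})\ge\frac1{8e^2}\,\mathbb E_{p_0}\log^2\frac{p_{\omega'}}{p_{\omega_*}}\ge\frac1{8e^2}(\omega'-\omega_*)^\top F_{i,j}(\omega'-\omega_*).$$

Finally, $\sum_{i,j}(\hat\omega-\omega')^\top F_{i,j}(\hat\omega-\omega')\le NM/(NM)^2\le1$. The triangle inequality completes the proof. ∎

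**Proof of Lemma 4.4.** Model (1) is the case of (7) with uniform $p_0$, dimension $\nu=dL$, norm $\max_\ell\|\theta_\ell\|_2$, and $\Omega=\mathcal B$. Let $\Delta=\hat\Theta-\Theta_*$. Since $\Delta\mathbf 1=0$, the quadratic form of $F_{i,j}$ at $\Delta$ equals $\|\Delta^\top x_{i,j}\|_2^2/L$. Multiply the bound of Lemma C.2 by $L$ and add $\|\Delta\|_F^2\le4L$. ∎

**Proof of Theorem 4.2.** Condition on the corpus, on $\mathcal S$, and on the coins used to find the probes. The variables $U_i$ remain independent and uniform, so Theorem 3.3 gives the size bound and $V_{\mathcal S}\preceq2V(z)$ with probability at least $1-\delta$. The list $\mathcal R$ does not depend on the corpus, so Lemma 4.4 applies to it. The two events together give (5). The bound (6) follows from

$$\sum_j\|\Delta^\top x_{i,j}\|_2\le\|\Delta\|_{V_{\mathcal S}}\sum_j\sqrt{x_{i,j}^\top V_{\mathcal S}^{-1}x_{i,j}}\le\|\Delta\|_{V_{\mathcal S}}\sqrt{M\operatorname{tr}(V_{\mathcal S}^{-1}A_i)}.\qquad∎$$

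**Proof of Theorem 4.3.** The matrices $F_{i,j}$ are positive semidefinite, have trace at most $1$, and are determined by earlier tokens. Combine Theorem 3.3 with Lemma C.2 as above, using $\nu=d$, the Euclidean norm, and $\|\hat\omega-\omega_*\|_2^2\le4$. ∎
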